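# Sharp Time-Delay Thresholds for the Amplification of Cascading Failures in Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when communication delay can amplify cascading failures in a stable consensus network. The graph is undirected, the delay $\tau$ is uniform, and the agents receive independent noise of equal intensity. We condition the steady state on a worst-case snapshot of at most $m$ agents. The cascade gain compares the expected spread of all agents with the spread of the observed ones. Let $d_{\max}$ be the largest weighted degree. The gain equals one if $\tau d_{\max}\le x^*\approx0.739$, the root of $x=\cos x$, and it is at most $\sqrt2$ if $\tau d_{\max}\le\pi/4$. Both thresholds are sharp. Beyond $\pi/4$, for a fixed degree bound and stability margin, the largest gain over all networks has exact order $m^\gamma$ with an explicit $\gamma\in(0,1/2)$. With the same two bounds fixed, the largest factor by which delay increases the worst-case conditional Average Value-at-Risk has order $1$ below $\pi/4$, $\log m$ at $\pi/4$, and $m^\gamma$ above it. Unbounded gain occurs even in networks whose covariance is within $0.4\%$ of the optimum.

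## I. Introduction

Agents that negotiate a rendezvous time under noise and delay never agree exactly. When some of them are found far from the consensus, a designer needs to know whether the others can be expected to be much farther away, and whether this effect grows with the number of failures.

Liu, Pandey, Somarakis, and Motee [1] quantify such cascades through the conditional Average Value-at-Risk (AV@R) of the steady state. Their formulas evaluate this risk for a given graph and snapshot. They do not say which delays keep cascades contained on general graphs. Without delay, relative deviations obey a maximum principle. With delay, the inverse covariance is a transcendental function of the Laplacian, and that principle may fail.

We show that containment has its own boundary, strictly inside the stability region, and we find the exact order of the worst-case amplification on each side of it.

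*Our Contributions:* For stable networks in the model of [1], we prove the following.

- If $\tau d_{\max}\le x^*$, the steady state is exactly that of a delay-free network on another graph, so the maximum principle holds. The constant $x^*$ is sharp (Theorem 1).
- If $\tau d_{\max}\le\pi/4$, the cascade gain is at most $\sqrt2$ for every topology and failure set (Theorem 2).
- For any larger degree bound and a fixed stability margin, the worst gain from $m$ failures has exact order $m^\gamma$ (Theorem 3). Ramanujan graphs of large girth and degree at most $100$ attain this order (Corollary 1).
- For a fixed degree bound and stability margin, delay increases the worst-case conditional AV@R by a factor whose supremum has order $1$, $\log m$, or $m^\gamma$ (Theorem 4).

*Relation to Prior Work:* The closest works are [1]–[3]. They give conditional risk formulas and update laws, and [1] bounds the best achievable risk after one failure. We bound the worst risk after any number of failures. The modal variance is due to [4], and unconditional limits appear in [5]–[8], where the variance is minimized at $\tau\lambda=x^*$. The bound $\tau d_{\max}<\pi/4$ is known as a conservative stability test [7], [9]. Here $\pi/4$ turns out to be the exact threshold for containment. Sufficient conditions for size-independent disturbance bounds in delayed networks [10] concern trajectories rather than conditional laws.

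The cascade gain is a Lebesgue constant of kriging; see [11] for kriging on graphs and [12] for square-root bounds in Euclidean domains. We borrow three classical ideas: sign-preserving functions of Laplacians [13], [14], the test function $|\xi|^{p-2}\xi$ from $L^p$-dissipativity [15], and radial eigenfunctions of trees [16]. The main new step rewrites the conditioning problem as a nearest-neighbor system with values in a Hilbert space, and estimates it at the critical exponent.

Proofs are collected in the appendix.

## II. Mathematical Notation

Graphs are finite, connected, and undirected, with nonnegative weights. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $d_{\max}=\max_iL_{ii}\le\lambda_n$. We write $\mathbf 1$ for the all-ones vector, $M_n=I-\mathbf 1\mathbf 1^\top/n$, and $\operatorname{av}z=\mathbf 1^\top z/n$. The pseudoinverse is denoted by $\dagger$.

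The set $\mathcal I$ of observed agents is nonempty and proper, and $\mathcal J$ is its complement. The *maximum principle* states that $\|v\|_\infty=\|v_{\mathcal I}\|_\infty$ whenever $Qv$ vanishes on $\mathcal J$ for the Laplacian $Q$ of a connected graph.

The relations $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on fixed parameters, and never on the graph, $n$, or $\mathcal I$.

## III. Problem Statement

The agents' beliefs about the rendezvous time follow
$$\mathrm dx_t=-Lx_{t-\tau}\,\mathrm dt+b\,\mathrm dw_t,\qquad y_t=M_nx_t,\tag{1}$$
where $w_t$ is a standard Brownian motion in $\mathbb R^n$ and $b,\tau>0$.

**Assumption 1.** The network is stable, that is, $\tau\lambda_n<\pi/2$.

Put
$$g(x)=\frac{\cos x}{1-\sin x},\qquad\phi(x)=\frac x{g(x)},\qquad X=\tau L,\qquad P=\phi(X).$$
Then $y_t$ converges in law to $\bar y\sim\mathcal N(0,\Sigma)$, where [1, Lemma 1]
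$$\Sigma=\tfrac12b^2\tau P^\dagger.\tag{2}$$
For the same graph without delay, $P$ is replaced by $X$.

Given a snapshot $\bar y_{\mathcal I}=y_f$, let $h=\mathcal Hy_f$ be the solution of
$$h_{\mathcal I}=y_f,\qquad(Ph)_{\mathcal J}=0.$$
It is unique because $P_{\mathcal J\mathcal J}\succ0$. By Lemma 1 below, $h$ gives the expected relative states of all agents, conditioned on the relative states of the observed ones.

**Definition 1.** The *cascade gain* is $\Gamma(L,\mathcal I)=\max_{\|y_f\|_\infty\le1}\|\mathcal Hy_f\|_\infty$.

Since $\mathcal H$ preserves constants, $\Gamma=1$ means that every agent is expected between the earliest and the latest observed agent. This always holds without delay.

For $\varepsilon\in(0,1)$, let $\mathrm{AV@R}_\varepsilon(Y)=\inf_z\{z+\mathbb E(Y-z)_+/\varepsilon\}$, the mean of the upper $\varepsilon$-tail of $Y$.

**Definition 2.** For a tolerance $c>0$, the *worst-case cascading risk* is
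$$\mathfrak A_\tau(L,\mathcal I)=\max_{1\le j\le n}\ \max_{\|y_f\|_\infty\le c}\mathrm{AV@R}_\varepsilon\big(|\bar y_j|\ \big|\ \bar y_{\mathcal I}=y_f\big).$$
Its value for the same graph without delay is $\mathfrak A_0(L,\mathcal I)$.

By convexity, the maximum is attained with every observed agent at a failure level $\pm c$. As in [1], the conditioning is at one instant of the steady state. We make no claim that worst-case snapshots are likely.

For $0<\theta<\Lambda<\pi/2$, let $\mathcal C(\theta,\Lambda)$ be the class of networks, of any size, with $\tau d_{\max}\le\theta$ and $\tau\lambda_n\le\Lambda$. The *problem* is to find the growth in $m$ of
$$\Gamma^*(m)=\sup\Gamma(L,\mathcal I),\qquad\Pi(m)=\sup\frac{\mathfrak A_\tau(L,\mathcal I)}{\mathfrak A_0(L,\mathcal I)}.$$
Both suprema run over $L\in\mathcal C(\theta,\Lambda)$ and $|\mathcal I|\le m$.

Section IV describes the conditional statistics. Section V studies $\Gamma^*$, Section VI treats special topologies, and Section VII determines the order of $\Pi$. Section VIII gives examples.

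## IV. Preliminary Results

### A. Conditional Statistics

Let $\mathbf t$ and $\mathbf t^0$ vanish on $\mathcal I$ and satisfy $(P\mathbf t)_{\mathcal J}=(X\mathbf t^0)_{\mathcal J}=\mathbf 1$.

**Lemma 1.** Given the differences among the observed agents, the conditional mean of $\bar y_j-\bar y_i$ is $h_j-h_i$. Given $\bar y_{\mathcal I}=y_f$, the conditional mean of $\bar y$ is
$$\mu=h-\frac{\operatorname{av}h}{\operatorname{av}\mathbf t}\,\mathbf t.\tag{3}$$
If $\tau\lambda_n\le\Lambda$, then $\operatorname{av}\mathbf t^0\le\operatorname{av}\mathbf t\le g(\Lambda)\operatorname{av}\mathbf t^0$. Moreover, each conditional variance $\tilde\sigma_j^2$ is at most $g(\Lambda)$ times its delay-free value.

The second term of (3) enforces $\mathbf 1^\top\bar y=0$. It can be large even without delay, which is why $\Pi$ is defined as a ratio.

Let $C_\varepsilon$ be the AV@R of the absolute value of a standard normal variable. AV@R is coherent and dominates the mean, so
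$$|\mu_j|\le\mathrm{AV@R}_\varepsilon\big(|\bar y_j|\ \big|\ \bar y_{\mathcal I}=y_f\big)\le|\mu_j|+C_\varepsilon\tilde\sigma_j.\tag{4}$$

### B. Two Representations of the Delay Factor

We have $g(x)=\cot\big(\tfrac12(\tfrac\pi2-x)\big)$. The partial fractions of the cotangent give
$$K(x):=\frac{g(x)-1}x=\sum_{k\in\mathbb Z}\frac2{z_k(z_k-x)},\qquad z_k=\frac\pi2+2\pi k,\tag{5}$$
with $K(0)=1$. We write $K$ for the matrix $K(X)$.

If $\tau d_{\max}\le\theta<\pi/2$, then $W=I-X/\theta$ is symmetric and stochastic.

**Lemma 2.** There are $C_\theta>0$ and $N_j\ge0$, depending only on $\theta$, with $\sum_jjN_j<\infty$, such that
$$P=C_\theta\,X\big(\tfrac\pi2I-X\big)(I-N)^{-1},\qquad N=\sum_{j\ge1}N_jW^j.\tag{6}$$
The sum $\delta=\sum_jN_j$ is at most $1-\pi/4$. For $\theta=\pi/4$ it equals $3-2\sqrt2$.

## V. Amplification of Cascading Large Fluctuations

### A. Delays That Contain Cascades

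Let $x^*\approx0.739$ solve $x=\cos x$.

**Theorem 1.** If $\tau d_{\max}\le x^*$, then $P/\tau$ is the Laplacian of a connected graph with nonnegative weights. The delay-free network on that graph has the same steady state as (1), and $\Gamma(L,\mathcal I)=1$ for all $\mathcal I$. Conversely, if $x^*<\theta<\Lambda<\pi/2$, then
$$\sup_m\Gamma^*(m)\ge\frac{2\theta}{\cos\theta}-1>1.$$

In the first regime, $h_j$ is the expected snapshot value at the first observed agent reached by a random walk from $j$ on the new graph. Slightly larger delays can destroy this representation, but they do not destroy containment.

**Theorem 2.** Under Assumption 1, if $\tau d_{\max}\le\pi/4$, then $\Gamma(L,\mathcal I)\le\sqrt2$ for all $\mathcal I$.

### B. Delays That Amplify Cascades

For $\pi/4<\theta<\Lambda<\pi/2$, define
$$\kappa(\vartheta)=\frac{\operatorname{arccosh}\frac{\pi/2-\vartheta}{\Lambda-\vartheta}}{\operatorname{arccosh}\frac{\vartheta}{\Lambda-\vartheta}},\qquad\gamma=\gamma(\theta,\Lambda)=\frac12\Big(1-\min_{\pi/4\le\vartheta\le\theta}\kappa(\vartheta)\Big).\tag{7}$$
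Then $0<\gamma<1/2$. The exponent tends to $0$ as $\theta\downarrow\pi/4$ and to $1/2$ as $\Lambda\uparrow\pi/2$.

**Theorem 3.** If $\pi/4<\theta<\Lambda<\pi/2$, then $\Gamma^*(m)\asymp m^\gamma$ for $m\ge1$, with constants depending only on $\theta$ and $\Lambda$.

The upper bound needs no information about $n$ or $\lambda_2$. Theorems 2 and 3 also show that a spectral bound $\tau\lambda_n\le\Lambda<\pi/2$ alone guarantees bounded gain if and only if $\Lambda\le\pi/4$. This is exactly half of the stability range.

## VI. Amplification under Special Graph Topologies

### A. Regular Graphs

**Corollary 1.** Let $d\ge3$, $q=d-1$, and $\frac\pi{4d}<\tau<\frac\pi{2(d+2\sqrt q)}$. Define $\gamma_d\in(0,1/2)$ by
$$q^{\gamma_d}+q^{1-\gamma_d}=\frac\pi{2\tau}-d.$$
Every stable unweighted $d$-regular network of girth greater than $2H+4$, where $H\ge2$, has a set $\mathcal I$ with $|\mathcal I|\asymp q^H$ and $\Gamma(L,\mathcal I)\gtrsim|\mathcal I|^{\gamma_d}$. If $d\le100$, then $\gamma_d=\gamma\big(\tau d,\tau(d+2\sqrt q)\big)$.

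Non-bipartite Ramanujan graphs satisfy $\lambda_n\le d+2\sqrt q$. For $d\le100$, those of large girth therefore have the worst order of amplification in their class.

### B. The Complete Graph and Its Sparse Approximations

On a complete graph with equal weights, $P$ is a multiple of $M_n$, so $\Gamma=1$ at every stable delay. With weights $x^*/(n\tau)$ it has the smallest possible covariance [7], [8], namely $\Sigma_{\rm opt}=b^2\tau M_n/(2\phi(x^*))$. Approximating this covariance does not ensure containment.

**Corollary 2.** There is a sequence of stable networks, with a fixed number of neighbors per agent, such that $\Sigma_{\rm opt}\preceq\Sigma\preceq1.004\,\Sigma_{\rm opt}$ and $\max_{\mathcal I}\Gamma(L,\mathcal I)\to\infty$.

## VII. Time-Delay Induced Limits on Worst-Case Cascading Risk

We now include the centering term in (3) and the conditional variance.

**Theorem 4.** Let $0<\theta<\Lambda<\pi/2$. For $m\ge2$,
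$$\Pi(m)\asymp\begin{cases}1&\text{if }\theta<\pi/4,\\ \log m&\text{if }\theta=\pi/4,\\ m^{\gamma(\theta,\Lambda)}&\text{if }\theta>\pi/4.\end{cases}$$
The upper-bound constants depend only on $\theta$ and $\Lambda$. The lower-bound constants may also depend on $\varepsilon$ and $b\sqrt\tau/c$.

In all three regimes, delay multiplies each variance by at most $g(\Lambda)$. The transition therefore comes from the conditional mean. On the extremal networks of the third regime, a snapshot of amplitude $O(c\,m^{-\gamma})$ already moves some conditional mean to the failure level $c$.

## VIII. Case Studies

*Paths and cycles:* The simulations in [1] use unit weights and $\tau=0.05$. At this delay, the path and all $p$-cycles with $p\le7$ satisfy $\tau d_{\max}\le0.7<x^*$. By Theorem 1, their cascade gain is one for every network size and failure set.

*Ramanujan graphs:* Consider non-bipartite 14-regular Ramanujan graphs of large girth [17]. They are stable for $\tau\le0.074$. Their gain is one for $\tau\le0.052$ and at most $\sqrt2$ for $\tau\le0.056$. For larger delays, the formula in Corollary 1 gives the following values.

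| $\tau$ | growth per hop $q^{\gamma_d}$ | exponent $\gamma_d$ |
|---|---|---|
| 0.060 | 1.18 | 0.07 |
| 0.065 | 1.50 | 0.16 |
| 0.070 | 2.03 | 0.28 |

## IX. Conclusion

In undirected consensus networks with uniform delay, neither stability nor nearly optimal variance ensures that worst-case cascades stay bounded. The condition $\tau d_{\max}\le\pi/4$ bounds the cascade gain of every stable network, and no weaker degree bound does. Each agent can check this condition from its own feedback gains. Directed graphs, heterogeneous delays, and the exact worst gain between $x^*$ and $\pi/4$ are not treated here.

## Appendix

**Proof of Lemma 1.** Fix $i\in\mathcal I$. The vector $z=\bar y-\bar y_i\mathbf 1$ has density proportional to $\exp(-z^\top Pz/(b^2\tau))$ on $\{z_i=0\}$. Its conditional mean given $z_{\mathcal I}$ minimizes $z^\top Pz$, which proves the first claim.

Next, $\mu=\Sigma\ell$ for some $\ell$ supported on $\mathcal I$. Hence $P\mu$ is a multiple of $M_n\ell$ and is constant on $\mathcal J$. Together with $\mu_{\mathcal I}=y_f$ and $\operatorname{av}\mu=0$, this gives (3).

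Finally, $X/g(\Lambda)\preceq P\preceq X$. The remaining claims follow from $n\operatorname{av}\mathbf t=\mathbf 1^\top P_{\mathcal J\mathcal J}^{-1}\mathbf 1$ and $\tilde\sigma_j^2=\min_a\operatorname{Var}(\bar y_j-a^\top\bar y_{\mathcal I})$. ∎

**Proof of Lemma 2.** The function $\psi(u)=u\cot(u/2)$ is analytic for $|u|<2\pi$. It has $\psi(0)=2$, and all its other Taylor coefficients are nonpositive. Thus
$$\psi(\tfrac\pi2-\theta+\theta z)=\psi(\tfrac\pi2-\theta)\Big(1-\sum_{j\ge1}N_jz^j\Big)$$
with $N_j\ge0$, and the series converges for $|z|\le2$. Since $g(x)=\psi(\frac\pi2-x)/(\frac\pi2-x)$, we obtain (6). Setting $z=1$ gives $1-\delta=(\pi/2)/\psi(\frac\pi2-\theta)\ge\pi/4$. For $\theta=\pi/4$ this equals $2(\sqrt2-1)$. ∎

The lower bounds use the following *layered networks* $\mathcal T(\vartheta,q,T)$, where $q>1$ is real. Take layers $V_0=\{o\},V_1,\dots,V_T$ with
$$|V_l|=\lceil(q+1)q^{l-1}\rceil=(1+e_l)(q+1)q^{l-1}\qquad(l\ge1),$$
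so that $0\le e_l\le q^{-l}$. Join every vertex of $V_l$ to every vertex of $V_{l+1}$, with equal weights whose total in $X$ is $\vartheta q^l$.

The walk with transition matrix $W=I-X/\vartheta$ moves from $o$ to $V_1$. From $V_l$, $0<l<T$, it moves inward, moves outward, or stays in place with respective probabilities
$$\frac1{(q+1)(1+e_l)},\qquad\frac q{(q+1)(1+e_l)},\qquad\frac{e_l}{1+e_l}.\tag{8}$$

**Lemma 3.** In $\mathcal T(\vartheta,q,T)$, uniformly in $T$,
$$\frac\vartheta{2(q+1)}\le X_{ii}\le\vartheta,\qquad\tau\lambda_n\le\vartheta\Big(1+\frac{2\sqrt q}{q+1}\Big),\qquad\tau\lambda_2\gtrsim1.$$

*Proof.* The degree bounds follow from the construction. On an edge with inner value $x$ and outer value $y$, use
$$(x-y)^2\le(1+q^{-1/2})x^2+(1+q^{1/2})y^2.$$
Summing over edges gives the bound on $\lambda_n$.

A vector supported on one layer with zero sum is an eigenvector of $X$, with the degree of that layer as eigenvalue. If instead $v$ equals $v_l$ on each $V_l$, put $u_l=q^{l/2}(v_l-v_T)$. Then
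$$v^\top Xv=\vartheta\sum_{l<T}(u_l-q^{-1/2}u_{l+1})^2\ge\vartheta(1-q^{-1/2})^2\sum_lu_l^2\gtrsim\|v-v_T\mathbf 1\|_2^2.$$
These two types of vectors span complementary invariant subspaces, which proves the bound on $\lambda_2$. ∎

**Proof of Theorem 1.** Since $1/g(x)=g(-x)$, we have $\phi(x)=x-x^2K(-x)$. For $\theta<\pi/2$, expand
$$\phi(\theta-\theta z)=\phi(\theta)-\sum_{j\ge1}a_jz^j.$$
The radius of convergence exceeds two. From $g'/g=\sec$ and (5),
$$a_1=\phi(\theta)\Big(1-\frac\theta{\cos\theta}\Big),\qquad a_j=2\theta^j\sum_k\frac{z_k}{(z_k+\theta)^{j+1}}\quad(j\ge2).$$

Take $\theta=x^*<\pi/4$, so that $a_1=0$. For even $j$, every term of $a_j$ is positive. For odd $j\ge3$, pair $z=z_k$, $k\ge0$, with $z_{-k-1}=-(z+\pi)$. Each pair has positive sum, because
$$\Big(\frac{z+\pi-\theta}{z+\theta}\Big)^{j+1}\ge\Big(1+\frac{\pi/2}{z+\pi/4}\Big)^4\ge1+\frac{2\pi}{z+\pi/4}>\frac{z+\pi}z.$$
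Hence $P=\phi(\theta)I-\sum_ja_jW^j$ has nonpositive off-diagonal entries. Its kernel is spanned by $\mathbf 1$, so it is the Laplacian of a connected graph. Now use (2) and the maximum principle.

For the converse, take $\mathcal T(\theta,q,2)$, which lies in $\mathcal C(\theta,\Lambda)$ for large $q$. Observe $-1$ on $V_1$ and $+1$ on $V_2$. As $q\to\infty$, the walk on layers tends to the deterministic chain $0\to1\to2\to2$. The sums of row $o$ of $P$ over $V_0,V_1,V_2$ therefore tend to $\phi(\theta)$, $-a_1$, and $a_1-\phi(\theta)$. Thus
$$h_o\to1-\frac{2a_1}{\phi(\theta)}=\frac{2\theta}{\cos\theta}-1.\qquad∎$$

**Proof of Theorem 2.** Take $\theta=\pi/4$, so that $X(\frac\pi2I-X)=\theta^2(I-W^2)$. This matrix is a Laplacian, and its kernel is one-dimensional by Assumption 1. By (6), applying it to $v=(I-N)^{-1}h$ gives a vector that vanishes on $\mathcal J$. The maximum principle and $v=h+Nv$ yield
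$$\|v\|_\infty=\|v_{\mathcal I}\|_\infty\le\|y_f\|_\infty+\delta\|v\|_\infty.$$
Therefore $\|h\|_\infty\le\frac{1+\delta}{1-\delta}\|y_f\|_\infty=\sqrt2\,\|y_f\|_\infty$. ∎

The next two lemmas give the upper bound in Theorem 3. In both, $\pi/4<\theta<\Lambda<\pi/2$ and
$$r=\frac\pi{2\theta}-1,\qquad s=\frac\Lambda\theta-1.$$
Thus $0<s<r<1$, and $0\preceq W+sI\preceq2I$ on $\mathcal C(\theta,\Lambda)$. Call $(\kappa,\alpha,B)$ *admissible* if $0<\kappa<1$ and
$$\kappa^2\le B\le1,\qquad0<\alpha\le1+rB,\qquad\cosh\kappa t\le\alpha+rB\cosh t\quad\text{for all }t.\tag{9}$$

**Lemma 4.** For $\kappa=1-2\gamma$ there is an admissible triple with $B+\alpha s/r=1$ and $\alpha+rB>1$.

*Proof.* As a function of $\cosh t$, the quantity $\cosh\kappa t$ is strictly concave, since its slope $\kappa\sinh\kappa t/\sinh t$ decreases strictly from $\kappa^2$. In particular,
$$\cosh\kappa t\le1+\kappa^2(\cosh t-1).\tag{10}$$
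The tangent at $\hat t>0$ gives $\cosh\kappa t\le\alpha+\beta\cosh t$, where
$$\beta=\frac{\kappa\sinh\kappa\hat t}{\sinh\hat t},\qquad\alpha=\cosh\kappa\hat t-\beta\cosh\hat t.\tag{11}$$
Strict concavity gives $\alpha+\beta>1$, and hence $\alpha>0$.

Let $t_0=\operatorname{arccosh}(1/s)$. If $\alpha\le1+\beta$ at $\hat t=t_0$, choose $\hat t=t_0$. Otherwise choose $\hat t\in(0,t_0)$ with $\alpha=1+\beta$. This is possible because $\alpha-\beta\to1-2\kappa^2$ as $\hat t\to0$.

Define $\vartheta\le\theta$ by $\cosh\hat t=\vartheta/(\Lambda-\vartheta)$. Then
$$(\Lambda-\vartheta)\cosh\kappa\hat t\le\tfrac\pi2-\vartheta.\tag{12}$$
For $\vartheta\ge\pi/4$ this follows from (7). For $\vartheta<\pi/4$ it holds because the left side is at most $\vartheta$.

For either choice of $\hat t$, we have $(1+\beta-\alpha)(\theta-\vartheta)=0$. Therefore
$$\theta(1+\alpha s+\beta)=\alpha\Lambda+(1+\beta-\alpha)\vartheta=\vartheta+(\Lambda-\vartheta)\cosh\kappa\hat t\le\theta(1+r).$$
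So $B:=1-\alpha s/r$ satisfies $rB\ge\beta$. It remains to show $B\ge\kappa^2$. By (12),
$$\frac sr=\frac{\Lambda-\theta}{\pi/2-\theta}\le\frac{\Lambda-\vartheta}{\pi/2-\vartheta}\le\frac1{\cosh\kappa\hat t}.$$
Hence $B\ge1-\alpha/\cosh\kappa\hat t=\kappa\tanh\kappa\hat t/\tanh\hat t\ge\kappa^2$, by concavity of $\tanh$. ∎

Define the norm $\|z\|_\star=\max_{S\ne\emptyset}|S|^{\gamma-1}\sum_{i\in S}|z_i|$. It dominates $\|z\|_\infty$.

**Lemma 5.** Let $L\in\mathcal C(\theta,\Lambda)$, and suppose that $Xu=g(X)\ell+\nu$ with $\ell$ and $\nu$ supported on $\mathcal I$. Put $f_i=|u_i|+|\nu_i|$ for $i\in\mathcal I$. If $\|f\|_\infty\le A$ and $\|f\|_1\le Am'$ with $m'\ge1$, then
$$\|K\ell\|_\star+\|u\|_\infty\lesssim A\,(m')^\gamma.$$

*Proof. Step 1: a nearest-neighbor system.* Let $v=u-K\ell$, so that $Xv=\ell+\nu$. For $k\in\mathbb Z$, define
$$\rho_k=-\frac\theta{z_k-\theta},\qquad w_k=\Big(\frac2{z_k(z_k-\theta)}\Big)^{1/2},\qquad\xi^{(k)}=w_k(I-\rho_kW)^{-1}\ell.$$
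By (5), $K\ell=\sum_kw_k\xi^{(k)}$. Add an index $*$ with $\rho_*=1$ and $\xi^{(*)}=\sqrt\theta\,v$.

Agent $i$ now carries a vector $\xi_i=(\xi_i^{(k)})_k$ in the Hilbert space of square-summable sequences, with norm $|\xi_i|$. Let $R=\operatorname{diag}(\rho_k)$ act on this space. We have $\rho_0=-1/r$ and $|\rho_k|\le1/4$ for all integers $k\ne0$. Write $\zeta=\xi^{(0)}$. The definitions give
$$\Big\langle\xi_i,\ \xi_i-R\sum_jW_{ij}\xi_j\Big\rangle=\ell_iu_i+\nu_iv_i,\tag{13}$$
and the right side vanishes on $\mathcal J$.

We have $w_0\ell=(I+W/r)\zeta$. For integers $k\ne0$ we also have $|\xi^{(k)}|\le w_k(I-W/4)^{-1}|\ell|$ entrywise. Since $W$ is an average of permutation matrices, it is a contraction for every $p$-norm and for $\|\cdot\|_\star$. Put $Z_i=|\ell_i|+|\xi_i|$ for $i\in\mathcal I$. Using $\sum_kw_k^2<\infty$ and $|v_i|\le f_i+|(K\ell)_i|$ on $\mathcal I$, we obtain
$$\|K\ell\|_\star\lesssim\|\zeta\|_\star,\qquad\|Z\|_p\lesssim\|f\|_p+\|\zeta\|_p\quad(p\ge1).\tag{14}$$

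*Step 2: an energy inequality.* Take any admissible triple and any $M\in(0,\infty]$. Put
$$p=\frac2{1-\kappa},\qquad\Phi_i=\min(|\xi_i|,M)^{p-2},\qquad\eta_i=\sqrt{\Phi_i}\,\xi_i,\qquad a_i=\sqrt{\Phi_i}\,\zeta_i,$$
and
$$D_{ij}=\frac{|\eta_i|^2+|\eta_j|^2}2-\frac{\Phi_i+\Phi_j}2\langle R\xi_i,\xi_j\rangle-\frac{1-B}2(a_i^2+a_j^2)-\frac\alpha ra_ia_j.$$
Multiply (13) by $\Phi_i$, sum over $i$, and use the symmetry of $W$. This gives
$$\sum_{i,j}W_{ij}D_{ij}+\frac\alpha ra^\top(W+sI)a+\Big(1-B-\frac{\alpha s}r\Big)\|a\|_2^2\lesssim\sum_{i\in\mathcal I}f_iZ_i^{p-1},\tag{15}$$
with a constant independent of $M$.

We claim that $D_{ij}\ge0$. By symmetry and continuity, assume $|\xi_i|\ge|\xi_j|>0$. Set $\omega=\frac12\log(\Phi_i/\Phi_j)$ and $t=\log(|\eta_i|/|\eta_j|)$. Then $0\le\omega\le(\frac p2-1)(t-\omega)$, so $\omega\le\kappa t$. By (9) and (10),
$$\cosh\omega\le1-B+B\cosh t,\qquad|\cosh\omega-\alpha|\le rB\cosh t.$$
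Let $\eta_i^\perp$ be $\eta_i$ with coordinate $0$ removed. On the remaining coordinates $R$ has norm one. Hence
$$\begin{aligned}\cosh\omega\,\langle R\eta_i,\eta_j\rangle+\frac\alpha ra_ia_j&\le(1-B)|\eta_i^\perp||\eta_j^\perp|+B\cosh t\,\big(|\eta_i^\perp||\eta_j^\perp|+|a_ia_j|\big)\\&\le\frac{1-B}2\big(|\eta_i^\perp|^2+|\eta_j^\perp|^2\big)+\frac B2\big(|\eta_i|^2+|\eta_j|^2\big).\end{aligned}$$
The last step uses Cauchy–Schwarz and $2|\eta_i||\eta_j|\cosh t=|\eta_i|^2+|\eta_j|^2$. Since $\cosh\omega\,\langle R\eta_i,\eta_j\rangle=\frac12(\Phi_i+\Phi_j)\langle R\xi_i,\xi_j\rangle$, the claim follows.

*Step 3: below the critical exponent.* From now on, $(\kappa,\alpha,B)$ is the triple of Lemma 4 and $p=1/\gamma$. Fix $p_1$ with $\max(2,p-1)<p_1<p$, and write $1-2/p_1=\sigma\kappa$ with $0<\sigma<1$.

By convexity of $\cosh$, the triple $(\sigma\kappa,\ \sigma\alpha+1-\sigma,\ \sigma B)$ is admissible. For this triple, the coefficient of $\|a\|_2^2$ in (15) is $(1-\sigma)(1-s/r)>0$. Take $M=\infty$ and apply Hölder's inequality and (14):
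$$\|\zeta\|_{p_1}^{p_1}\lesssim\|f\|_{p_1}\big(\|f\|_{p_1}+\|\zeta\|_{p_1}\big)^{p_1-1}.$$
Thus $\|\zeta\|_{p_1}\lesssim\|f\|_{p_1}$, and so $\|Z\|_{p_1}\lesssim\|f\|_{p_1}$. With $1/p_2+(p-1)/p_1=1$, it follows that
$$\sum_{i\in\mathcal I}f_iZ_i^{p-1}\lesssim\|f\|_{p_2}\|f\|_{p_1}^{p-1}\le A^pm'.\tag{16}$$

*Step 4: the critical exponent.* Use (15) with $(\kappa,\alpha,B)$ and finite $M$. The coefficient of $\|a\|_2^2$ is now zero. Put $C_1=4(1+\alpha)/(rB)>1$ and $S=\{i:|\xi_i|\ge C_1M\}$. We show that
$$D_{ij}\gtrsim(a_i-a_j)^2\qquad\text{for }i\in S\text{ and all }j.\tag{17}$$
Let $E=(\alpha-1)/r$, so that $-B<E\le B$ by Lemma 4. If $|\xi_j|\ge M$, then $\Phi_i=\Phi_j$, and
$$D_{ij}\ge\frac B2(a_i^2+a_j^2)-Ea_ia_j\ge\frac{B+E}4(a_i-a_j)^2.$$
If $|\xi_j|<M$, then $\|R\|=1/r$ gives
$$D_{ij}\ge\frac B2M^{p-2}|\xi_i|^2-\frac{1+\alpha}rM^{p-1}|\xi_i|\ge\frac B4M^{p-2}|\xi_i|^2\ge\frac B{16}(a_i-a_j)^2.$$
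This proves (17).

Now use the identity
$$(1+s)a_i=((W+sI)a)_i+\sum_jW_{ij}(a_i-a_j)$$
and the bound $\|(W+sI)a\|_2^2\le2a^\top(W+sI)a$. By Jensen's inequality and (15)–(17),
$$\sum_{i\in S}a_i^2\lesssim a^\top(W+sI)a+\sum_{i,j}W_{ij}D_{ij}\lesssim A^pm'.$$
Given $x>0$, choose $M=x/C_1$. We obtain $x^p\,|\{i:|\zeta_i|\ge x\}|\lesssim A^pm'$. The $j$th largest entry of $|\zeta|$ is therefore $\lesssim A(m'/j)^\gamma$, and summing gives $\|\zeta\|_\star\lesssim A(m')^\gamma$.

The bound on $K\ell$ follows from (14). Finally, $Xv$ vanishes on $\mathcal J$, so the maximum principle gives $\|u\|_\infty\le A+2\|K\ell\|_\infty$. ∎

The next lemma gives the matching lower bound.

**Lemma 6.** Let $q>1$ and $0<\gamma<1/2$, and let $\vartheta$ satisfy
$$r:=\frac\pi{2\vartheta}-1=\frac{q^\gamma+q^{1-\gamma}}{q+1}.\tag{18}$$
Consider a stable network with $\tau d_{\max}\le\vartheta$. Let $V_l$ be the sphere of radius $l$ about an agent $o$, and let $H\ge2$. Suppose that the walk $W=I-X/\vartheta$ moves from $o$ to $V_1$ and obeys (8) for $1\le l\le H$, with $0\le e_l\le q^{-l}$. Put $\mathcal I=V_{H-1}\cup\dots\cup V_{H+2}$. Then there is a vector $h$ with $(Ph)_{\mathcal J}=0$ and
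$$\|h\|_\infty\ge\frac\pi4,\qquad\|h_{\mathcal I}\|_\infty+|\operatorname{av}h|\lesssim q^{-\gamma H}.$$

*Proof.* Let $\rho=q^{-\gamma}$. Set $v=(-\rho)^l\beta_l$ on $V_l$ for $l\le H$, and $v=0$ elsewhere. Here $\beta_0=1$, $\beta_1=r/\rho>1$, and
$$q\rho(\beta_{l+1}-\beta_l)=\rho^{-1}(\beta_l-\beta_{l-1})+(q+1)(1+r)e_l\beta_l.$$
By (8) and (18), $(W+rI)v$ vanishes outside $V_H\cup V_{H+1}$.

The sequence $\beta_l$ increases. Its relative increments $\epsilon_l=\beta_l/\beta_{l-1}-1$ satisfy $\epsilon_{l+1}\le q^{2\gamma-1}\epsilon_l+O(q^{-l})$. Their sum is bounded independently of $H$, so $\beta_l\lesssim1$.

Apply Lemma 2 with $\vartheta$ in place of $\theta$, and let $h=(I-N)v$. Then $Ph$ is a multiple of $X(W+rI)v$, which is supported on $\mathcal I$. Also $\|h\|_\infty\ge(1-\delta)\|v\|_\infty\ge\pi/4$.

Let $U$ equal $\rho^{\min(l,H+1)}$ on $V_l$. Since $r<1$, we have $WU\le U+\rho^H\mathbf 1$. Hence $W^j|v|\lesssim U+j\rho^H\mathbf 1$. As $\sum_jjN_j<\infty$, this gives $\|h_{\mathcal I}\|_\infty\lesssim\rho^H$.

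Finally, the symmetry of $W$ forces $|V_l|\asymp q^l$ for $l\le H$. Therefore
$$|\operatorname{av}h|\le|\operatorname{av}v|\lesssim q^{-H}\sum_{l\le H}(q\rho)^l\lesssim\rho^H.\qquad∎$$

**Proof of Theorem 3.** For the upper bound, apply Lemma 5 with $u=h$, $\ell=Ph$, $\nu=0$, $A=\|y_f\|_\infty$, and $m'=m$.

For the lower bound, let $\vartheta$ attain the minimum in (7). Choose $q>1$ with $\cosh(\frac12\log q)=\vartheta/(\Lambda-\vartheta)$. Then $\vartheta(1+2\sqrt q/(q+1))=\Lambda$, and (18) holds. By Lemma 3, $\mathcal T(\vartheta,q,T)\in\mathcal C(\theta,\Lambda)$.

For $T\ge H+3$, Lemma 6 gives a set with $|\mathcal I|\asymp q^H$ and $\Gamma\gtrsim q^{\gamma H}$. Take the largest $H$ with $|\mathcal I|\le m$. Bounded values of $m$ are covered by $\Gamma\ge1$. ∎

**Proof of Corollary 1.** Lemma 6 with $\vartheta=\tau d$ and $e_l=0$ gives the lower bound.

Now put $\theta=\tau d$, $\Lambda=\tau(d+2\sqrt q)$, and $\kappa=\kappa(\theta)=1-2\gamma_d$. Take the tangent (11) at $\hat t=\frac12\log q$. It satisfies
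$$\alpha-\beta-1=\sinh(\kappa\hat t)\,\big[\tanh(\kappa\hat t/2)-\kappa\coth(\hat t/2)\big].$$
For $d\le100$ we have $\hat t/2<1.15<\coth(1.15)$, so this is negative. For $\pi/4\le\vartheta\le\theta$ and $\cosh t=\vartheta/(\Lambda-\vartheta)$, it follows that
$$\vartheta+(\Lambda-\vartheta)\cosh\kappa t\le\alpha\Lambda+(1+\beta-\alpha)\vartheta\le\alpha\Lambda+(1+\beta-\alpha)\theta=\frac\pi2.$$
Thus $\kappa(\vartheta)\ge\kappa$, and the minimum in (7) is attained at $\theta$. ∎

**Proof of Corollary 2.** The function $\phi$ is largest on $(0,\pi/2)$ at $x^*$, and $\phi(x^*)/\phi(\pi/4)<1.0033$. Fix $\theta$ slightly above $\pi/4$.

For each prime $q\equiv1\pmod4$, there are $(q+1)$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, other than the simple eigenvalue $q+1$, lie in $[-2\sqrt q,2\sqrt q]$ [17]. Give their edges weight $\theta/(\tau(q+1))$.

For a large fixed $q$, all nonzero eigenvalues of $X$ are close enough to $\theta$ to give stability and the covariance bound. Also, (18) with $\vartheta=\theta$ has a solution $\gamma\in(0,1/2)$. Apply Lemma 6 with $H\to\infty$. ∎

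**Proof of Theorem 4.** Put $\chi=\|\mathbf t^0\|_\infty/\operatorname{av}\mathbf t^0\ge1$.

*Reduction of the upper bounds.* Without delay, the snapshot $y_f=c\mathbf 1$ has conditional mean $c(\mathbf 1-\mathbf t^0/\operatorname{av}\mathbf t^0)$. Thus
$$\mathfrak A_0\ge c\max(1,\chi-1)\ge c\chi/2.$$
The snapshot $y_f=0$ and Lemma 1 give $C_\varepsilon\tilde\sigma_j\le\sqrt{g(\Lambda)}\,\mathfrak A_0$. Let $\Xi(m)$ be the claimed order of $\Pi(m)$. By (3), (4), and Theorems 2 and 3, it suffices to show that
$$|\operatorname{av}h|\,\|\mathbf t\|_\infty\lesssim c\,\Xi(m)\,\|\mathbf t^0\|_\infty\qquad\text{whenever }\|y_f\|_\infty\le c.\tag{19}$$

Let $\nu=\mathbf 1-X\mathbf t^0$. It is supported on $\mathcal I$ and has sum $n$. It is nonnegative because $\mathbf t^0\ge0$. Since $\|\mathbf t^0\|_\infty\ge1/\theta$,
$$\|\nu\|_\infty\le1+\theta\|\mathbf t^0\|_\infty\le2\theta\|\mathbf t^0\|_\infty.\tag{20}$$

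*Upper bound for $\theta\le\pi/4$.* We have $P(\mathbf t^0-K\nu)=\mathbf 1-\nu$, so
$$\mathbf t=\mathbf t^0-K\nu+\mathcal H\big[(K\nu)_{\mathcal I}\big].$$
By (5) and $K(0)=1$, the $j$th Taylor coefficient of $K(x)$ has modulus at most $(2/\pi)^j$. Bounding $X^j\nu$ in both the maximum norm and the Euclidean norm gives
$$\|K\nu\|_\infty\le\|\nu\|_\infty\sum_{j\ge0}\min\Big\{\Big(\frac{4\theta}\pi\Big)^j,\ \sqrt m\Big(\frac{2\Lambda}\pi\Big)^j\Big\}\lesssim\Xi(m)\|\nu\|_\infty.$$
Theorem 2 and (20) now yield (19).

*Upper bound for $\theta>\pi/4$.* Put $m'=n/\|\nu\|_\infty\in[1,m]$. Apply Lemma 5 with $u=\mathbf t-\mathbf t^0$, $\ell=P\mathbf t-\mathbf 1$, the present $\nu$, and $A=\|\nu\|_\infty$. With (20), this gives
$$\|\mathbf t\|_\infty\lesssim(m')^\gamma\|\mathbf t^0\|_\infty.\tag{21}$$

Next let $\ell=Ph$ and $v=h-K\ell$. Then $Xv=\ell$ and $\mathbf 1^\top K\ell=0$. Hence
$$n\operatorname{av}h=\mathbf 1^\top v=(\nu+X\mathbf t^0)^\top v=\nu^\top v.$$
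For any vector $z$, Jensen's inequality gives
$$\nu^\top|z|\le\|z\|_\star\int_0^{\|\nu\|_\infty}|\{i:\nu_i>x\}|^{1-\gamma}\,\mathrm dx\le n\,(m')^{-\gamma}\|z\|_\star.$$
Lemma 5, applied as in Theorem 3, gives $\|K\ell\|_\star\lesssim c\,m^\gamma$. Therefore $|\operatorname{av}h|\lesssim c\,(m/m')^\gamma$. Multiplying by (21) proves (19).

*Reduction of the lower bounds.* A two-agent network has $\mathfrak A_\tau=\mathfrak A_0=c$, so $\Pi\ge1$. This covers $\theta<\pi/4$ and bounded $m$. On layered networks, Lemma 3 bounds the delay-free variances by $b^2/(2\lambda_2)\lesssim b^2\tau$. Hence
$$\mathfrak A_0\lesssim c(1+\chi)+C_\varepsilon b\sqrt\tau.$$
It remains to find layered networks with $\chi\lesssim1$ and a snapshot with $\|y_f\|_\infty\le c$ and $\|\mu\|_\infty\gtrsim c\,\Xi(m)$.

*Lower bound for $\theta>\pi/4$.* Take the network and the set $\mathcal I$ from the proof of Theorem 3, with $h$ from Lemma 6. By (3), $h-(\operatorname{av}h)\mathbf 1$ is the conditional mean for its own snapshot. Rescaling that snapshot to amplitude $c$ gives $\|\mu\|_\infty\gtrsim c\,m^\gamma$ for large $m$, uniformly in $T$.

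The vector $\mathbf t^0$ is constant on layers, and its values on $V_0,\dots,V_{H-2}$ do not depend on $T$. For $H+2\le l<T$, summing $X\mathbf t^0=\mathbf 1$ over the layers beyond $l$ gives
$$\vartheta q^l(\mathbf t^0_{l+1}-\mathbf t^0_l)=\sum_{j>l}|V_j|.$$
Let $n'=\sum_{j>H+2}|V_j|$. All values beyond layer $H+2$ then lie between $n'/(\vartheta q^{H+2})$ and $q/(q-1)$ times that number. For large $T$ they exceed the inner values, and $n'\ge n/2$. Thus $\chi\le2q/(q-1)$.

*Lower bound for $\theta=\pi/4$.* Take $\mathcal T(\pi/4,q,T)$ with $q$ fixed and large enough that it lies in $\mathcal C(\theta,\Lambda)$. Observe the odd layers, and take the largest $T$ with $|\mathcal I|\le m$. Then $T\asymp\log m$.

No edge joins two agents of $\mathcal J$, so $\mathbf t_i^0=1/X_{ii}\asymp1$ on $\mathcal J$. Also $|\mathcal J|\asymp n$. Hence $\chi\lesssim1$, and $\operatorname{av}\mathbf t\lesssim1$ by Lemma 1.

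Let $v=(I-N)^{-1}\mathbf t$. By (6), $(I-W^2)v$ equals a positive absolute constant on $\mathcal J$. The minimum of $v$ is therefore attained on $\mathcal I$, where $v=Nv\ge\delta\min v$. So $v\ge0$. Consequently, $v_o$ is at least a constant times the mean number of steps that the walk $W^2$ needs to reach $\mathcal I$ from $o$.

This number is at least $\lfloor T/2\rfloor$ if the walk $W$ never stays in place during its first $T$ steps. Let $Y_j$ be the walk on the nonnegative integers that starts and reflects at $0$ and otherwise steps outward with probability $q/(q+1)$. Put $e_0=0$. By (8) and Jensen's inequality, the probability of never staying in place is
$$\mathbb E\prod_{j<T}(1+e_{Y_j})^{-1}\ge\exp\Big(-\mathbb E\sum_{j\ge0}q^{-Y_j}\Big)\gtrsim1.$$
The last bound holds because the expected number of visits of $Y$ to each site is uniformly bounded.

Thus $\|\mathbf t\|_\infty\ge(1-\delta)v_o\gtrsim T$. The snapshot $y_f=c\mathbf 1$ has $\mu=c(\mathbf 1-\mathbf t/\operatorname{av}\mathbf t)$, so $\|\mu\|_\infty\gtrsim c\log m$ for large $m$. ∎
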